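\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ass}[1]{\medskip\noindent\textbf{[#1]}}

\title{\bf The Shape of the Misspecified ABC Posterior:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frazier, Robert and Rousseau (2020) studied approximate Bayesian computation (ABC) with a simulator that cannot reproduce the observed summaries. They showed that the accept/reject posterior concentrates on a pseudo-true value and, after rescaling, takes one of two non-Gaussian shapes, depending on the tolerance. We give a short proof of this shape theorem, in total variation, which covers both regimes with one application of dominated convergence. The dominating function comes from the triangle inequality, so the random distance has to be expanded only at a fixed value of the local parameter. The proof needs polynomial tails of order greater than half the parameter dimension, where the original asks for the full dimension, and this threshold is sharp. We also correct misprints in the original statement, and show that two conditions used implicitly in its proof cannot be dropped.
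\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) is used for inference in models that are easy to simulate but whose likelihood is out of reach; see \citet{sisson}. Given data $\y=(y_1,\dots,y_n)\T$, the accept/reject algorithm draws $\theta$ from a prior on $\Theta\subset\R^k$ and pseudo-data $\z$ from the model $P_\theta$. It keeps $\theta$ if $d(\eta(\z),\eta(\y))\le\epsilon_n$, where $\eta$ is a vector of summary statistics, $d$ is a metric and $\epsilon_n$ is a tolerance. The law of the retained draws is the ABC posterior.

If the model is wrong, the simulated summaries may stay at a distance of at least $\epsilon^*>0$ from the observed ones as $n$ grows. \citet{FRR}, hereafter FRR, describe the ABC posterior in this situation when $\epsilon_n\to\epsilon^*$.\footnote{We refer throughout to the July 2019 version of arXiv:1708.01974.} Their Theorem 1 gives a rate of concentration. Their Theorem 2, the subject of this paper, identifies the limiting shape. The running example of FRR shows what to expect.

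\medskip
\noindent\textbf{Example 1:} The simulator draws iid $\mathcal N(\theta,1)$ variables, while the data are iid $\mathcal N(\mu,s^2)$ with $s^2>1$. The prior is normal, the summaries $\eta_1,\eta_2$ are the sample mean and variance, and $d$ is Euclidean. The simulated and observed summaries converge to $(\theta,1)$ and $(\mu,s^2)$, so $\epsilon^*=s^2-1$. Without sampling noise, we would keep $\theta$ exactly when
\[
(\theta-\mu)^2\le\epsilon_n^2-(\epsilon^*)^2 .
\]
Noise moves the distance by an amount of order $n^{-1/2}$. This suggests a flat posterior on an interval when $\epsilon_n-\epsilon^*\gg n^{-1/2}$, and a blurred interval with width of order $n^{-1/4}$ when $\epsilon_n-\epsilon^*=O(n^{-1/2})$.\hfill$\square$
\medskip

FRR prove the general result from upper and lower expansions of the acceptance probability, with remainders controlled over a whole neighbourhood of the pseudo-true value. They then treat the two regimes separately. The parameter space is cut into three regions in the first regime, one of them further into dyadic shells, and into five regions in the second.

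Our observation is that no such uniform expansion is needed. The triangle inequality already bounds the acceptance probability, as a function of the rescaled parameter $x$, by a multiple of $\min(1,\|x\|^{-2\kappa})$ near the pseudo-true value, where $\kappa$ is the tail exponent of the summaries. The bound is the same in both regimes. It remains to find the limit at a fixed $x$, which takes one algebraic identity and Slutsky's lemma.

The tools are not new. The triangle-inequality bound is the one used to prove concentration by \citet{FMRR}, \citet{bernton} and FRR. Dominated convergence for a rescaled, unnormalised density is a classical route to Bernstein--von Mises theorems; see \citet{ghosh} and, in particular, \citet{miller}, who also works along deterministic sequences as we do. For correctly specified models, the shape of the ABC posterior is obtained by \citet{FMRR}, \citet{LF} and \citet{lawless}, while \citet{wang} find a uniform limit at the square root of the tolerance for a classification-based discrepancy. Further concentration results under misspecification are given by \citet{ridgway}, \citet{frazierMD} and \citet{legramanti}. We know of no proof of the misspecified shape theorem other than that of FRR.

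Section 2 states the results and compares them with the printed statements of FRR, and Section 3 gives a brief discussion. The proofs are in Appendix A and use no result of FRR. Appendix B checks that our conditions follow from theirs.

\section{Accept/Reject ABC Under Misspecification}

Let $P_0$ be the law of $\y$, and let $\Pi$ be the prior, with density $\pi$. Write $b_0$ for the limit of $\eta(\y)$ under $P_0$ and $b(\theta)$ for the limit of $\eta(\z)$ under $P_\theta$. Limits are taken as $n\to\infty$, and $\lesssim$ denotes inequality up to a constant factor for large $n$. The ABC posterior is
\[
\Pi_\epsilon[B\mid\eta(\y)]=\frac1{\alpha_n}\int_B L_n\,d\Pi,
\qquad L_n(\theta)=P_\theta[d(\eta(\z),\eta(\y))\le\epsilon_n],
\qquad \alpha_n=\int_\Theta L_n\,d\Pi .
\]
The proofs show that $\alpha_n>0$ with probability tending to one.

\subsection{On the Role of the Triangle Inequality}

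Following FRR and \citet{marin}, misspecification means that $\epsilon^*=\inf_\theta d(b(\theta),b_0)>0$. Put
\[
g(\theta)=d(b(\theta),b_0)-\epsilon^*,\qquad
\Delta_n=\epsilon_n-\epsilon^*,\qquad
\zeta_n=d(\eta(\y),b_0),
\]
and denote the tail probabilities of the simulated summaries by
\[
R_n(\theta,t)=P_\theta[d(\eta(\z),b(\theta))>t],\qquad
\bar R_n(t)=\int_\Theta R_n(\theta,t)\,d\Pi(\theta).
\]
An accepted draw satisfies $\epsilon^*+g(\theta)\le d(\eta(\z),b(\theta))+\epsilon_n+\zeta_n$. Hence
\begin{equation}\label{eq:tri}
L_n(\theta)\le R_n(\theta,t)\qquad\text{whenever}\qquad g(\theta)>t+\Delta_n+\zeta_n .
\end{equation}
This inequality supplies all the tail estimates in the proofs of both theorems.

\subsection{Concentration of the ABC Posterior}

The shape theorem does not rely on the concentration theorem, but we include the latter so that both theorems of FRR are proved here. It uses the following conditions.

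\ass{A0} For some $v_{0,n}\to\infty$, $P_0[\zeta_n\le v_{0,n}^{-1}]\to1$.

\ass{A1} There are $v_n\to\infty$, $t_0>0$ and a $\Pi$-integrable function $c(\cdot)$ such that one of the following holds for all $\theta$ and all $0<t\le t_0$.
\begin{itemize}
\item[(i)] $R_n(\theta,t)\le c(\theta)(v_nt)^{-\kappa}$, where $\kappa>0$.
\item[(ii)] $R_n(\theta,t)\le c(\theta)e^{-h_\theta(v_nt)}$ for some functions $h_\theta$, and the $\Pi$-integral of this bound is at most $Ce^{-m(v_nt)^\tau}$, where $C,m,\tau>0$.
\end{itemize}

\ass{A2} For some $D>0$, all small $\delta$ and all large $M$, there is a set $S_\delta\subset\{g\le\delta\}$ with the following property. In case (i), $\int_{S_\delta}\{1-c(\theta)/M\}\,d\Pi\gtrsim\delta^D$ and $D<\kappa$. In case (ii), $\int_{S_\delta}\{1-c(\theta)e^{-h_\theta(M)}\}\,d\Pi\gtrsim\delta^D$.

\begin{theorem}\label{th:conc}
Suppose that [A0]--[A2] hold, that $\epsilon_n\to\epsilon^*$, and that $w_n=\Delta_n-Mv_n^{-1}-v_{0,n}^{-1}\ge0$ for a sufficiently large constant $M$. Let $M_n\to\infty$ and set
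\[
t_n=M_nv_n^{-1}w_n^{-D/\kappa}\ \text{ in case (i)},\qquad
t_n=M_nv_n^{-1}|\log w_n|^{1/\tau}\ \text{ in case (ii)}.
\]
If $t_n\to0$ and $\delta_n\ge\max(M_n\Delta_n,t_n)$, then
\[
\Pi_\epsilon[\,d(b(\theta),b_0)\ge\epsilon^*+\delta_n\mid\eta(\y)\,]=o_{P_0}(1).
\]
\end{theorem}

\begin{remark}
FRR print [A0] with the inner inequality reversed, but use it as stated here. Our proof of Theorem \ref{th:conc} is their argument in condensed form, and we claim no novelty for it.
\end{remark}

\subsection{Limiting Shape of the ABC Posterior}

From now on, as in FRR, $d$ comes from the norm $\|\cdot\|$ of a scalar product $\langle\cdot,\cdot\rangle$. On $\R^k$ we use the Euclidean norm. Let $\theta^*$ minimise $\|b(\theta)-b_0\|$, let $v_n\to\infty$, and define
\[
e=\frac{b(\theta^*)-b_0}{\epsilon^*},\qquad
W_n=v_n\{\eta(\z)-b(\theta)\},\qquad
Y_n=v_n\{\eta(\y)-b_0\}.
\]
Write $\Phi$ for the standard normal distribution function and $\Pi_{a,\epsilon}$ for the ABC posterior law of $a(\theta-\theta^*)$. The conditions below replace [A0]--[A2].

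\ass{B1} The point $\theta^*$ is interior to $\Theta$, $\epsilon^*>0$, and $\inf_{\|\theta-\theta^*\|>\delta}g(\theta)>0$ for every $\delta>0$. At $\theta^*$, the map $b$ is continuous and $\|b(\theta)-b_0\|^2$ is twice differentiable, with positive-definite Hessian $H^*$.

\ass{B2} There are $\kappa>k/2$ and $C,\delta_1>0$ such that, for large $n$,
\[
R_n(\theta,t)\le C(v_nt)^{-\kappa}\qquad\text{if }\|\theta-\theta^*\|\le\delta_1\text{ and }0<t\le\delta_1 .
\]
Moreover, $\bar R_n(t)=o(v_n^{-k/2})$ for each fixed $t>0$.

\ass{B3} At $\theta^*$, the prior density is continuous and does not vanish.

\ass{B4} $Y_n=O_{P_0}(1)$.

\ass{B5} There is $\sigma>0$ such that, whenever $\theta_n\to\theta^*$, the law of $\langle W_n,e\rangle$ under $P_{\theta_n}$ converges weakly to $\mathcal N(0,\sigma^2)$.

\begin{theorem}\label{th:shape}
Suppose that [B1]--[B4] hold.
\begin{itemize}
\item[\textbf{(i)}] If [B5] holds and $v_n\{\epsilon_n^2-(\epsilon^*)^2\}\to2c\in\R$, then $\|\Pi_{v_n^{1/2},\epsilon}-Q_c\|_{TV}=o_{P_0}(1)$, where $Q_c$ has Lebesgue density on $\R^k$ proportional to
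\begin{equation}\label{eq:limit}
\Phi\left(\frac{c+\epsilon^*\langle Y_n,e\rangle-x\T H^*x/4}{\sigma\epsilon^*}\right).
\end{equation}
\item[\textbf{(ii)}] If $u_n=\{\epsilon_n^2-(\epsilon^*)^2\}^{1/2}\to0$ and $v_nu_n^2\to\infty$, then $\|\Pi_{u_n^{-1},\epsilon}-\mathcal U\|_{TV}=o_{P_0}(1)$, where $\mathcal U$ is the uniform law on $\{x:x\T H^*x\le2\}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:misprints}
These are the two limits derived in the appendix of FRR. The statement in their main text differs from their appendix through misprints, and we follow the appendix. The main text defines both $c$ and $u_n$ through $\epsilon_n-\epsilon^*$, reverses the sign of the data term in \eqref{eq:limit}, and has a normalising matrix in place of its inverse (see Appendix B). Since $\epsilon_n^2-(\epsilon^*)^2=\Delta_n(\epsilon_n+\epsilon^*)$, the tolerances covered are exactly those of the printed statement: $v_n\Delta_n$ has a finite limit, of any sign, in (i), while $v_n\Delta_n\to\infty$ and $\Delta_n\to0$ in (ii).
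\end{remark}

\begin{remark}\label{rem:conditions}
FRR require $\kappa>1$ and $\kappa\ge k$, where we need only $\kappa>k/2$. We do not use injectivity of $b$ or a rank condition on its Jacobian, and part (ii) needs no central limit theorem. On two points we take the conditions of FRR in the form in which their proof uses them. First, the minimum at $\theta^*$ is well separated, as in [B1]; this is made explicit in a related setting by \citet[Assumption 4.4]{frazierMD}. Second, the central limit theorem concerns $\langle W_n,e\rangle$, whereas their printed assumption standardises the summaries before projecting on $e$. A joint central limit theorem for the summaries, uniform near $\theta^*$, gives both versions. Proposition \ref{prop} shows that the theorem is false if either point is omitted.
\end{remark}

\begin{remark}\label{rem:F}
Normality plays little part. Suppose that the limit in [B5] has a continuous, everywhere positive distribution function $F$ with $F(-t)=O(t^{-\kappa})$ as $t\to\infty$. Then the proof gives (i), without change, with $F(\cdot)$ in place of $\Phi(\cdot/\sigma)$.
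\end{remark}

\noindent\textbf{Example 1 (Continued):} Here $v_n=\sqrt n$, $\theta^*=\mu$, $H^*=2$ and $e=(0,-1)\T$. The law of $W_n$ is free of $\theta$, has bounded second moments, and converges to $\mathcal N(0,\mathrm{diag}(1,2))$. Thus [B1]--[B5] hold with $\kappa=2$ and $\sigma^2=2$. In regime (ii), the posterior is asymptotically uniform on $[\mu-u_n,\mu+u_n]$. In regime (i), the approximating density of $x=n^{1/4}(\theta-\mu)$ is proportional to
\[
\Phi\left(\frac{c-x^2/2}{\sqrt2\,(s^2-1)}-\sqrt{n/2}\,\{\eta_2(\y)-s^2\}\right).
\]
The sign of the last term is the expected one: a larger observed variance is further from the model and makes acceptance less likely.\hfill$\square$

\medskip
Our second example marks the limits of the theorem.

\medskip
\noindent\textbf{Example 2:} Take the uniform prior on $[-1,1]^k$ and the Euclidean norm on $\R^{k+1}$. Let
\[
\eta(\y)=b_0=0,\qquad b(\theta)=(\theta,1),\qquad \eta(\z)=b(\theta)+G/v_n,\qquad \epsilon_n=1+2/v_n,
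\]
with $G$ a standard normal vector. Theorem \ref{th:shape}(i) applies with $\theta^*=0$, $\epsilon^*=1$, $H^*=2I$ and $c=2$.

\begin{proposition}\label{prop}
The conclusion of Theorem \ref{th:shape}(i) fails after any one of the following changes to Example 2.
\begin{itemize}
\item[(a)] With probability $v_n^{-k/2}$, independently of $G$, the simulator returns $\eta(\z)=0$. Here $R_n(\theta,t)\lesssim(v_nt)^{-k/2}$ for all $\theta$ and $t\le1$, and only [B2] is violated.
\item[(b)] The prior is Cauchy on $\Theta=\R$, and
\[
b(\theta)=\Big(1+\frac{\theta^2}{1+\theta^6}\Big)\frac{(\theta,1)}{\sqrt{1+\theta^2}} .
\]
Here $b$ is smooth and injective, $\theta^*=0$ is the unique minimiser, and only the separation in [B1] is violated.
\item[(c)] We have $k=1$, and $G$ is replaced by $A^{-1}Z$, where $A^{-1}=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, $Z_1$ is a fair random sign and $Z_2$ is an independent standard normal variable. Here $\langle AW_n,e\rangle$ is exactly standard normal, and only [B5] is violated.
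\end{itemize}
\end{proposition}

\section{Discussion}

Under misspecification the excess distance $g$ is quadratic near $\theta^*$, while the noise enters the distance linearly, through its component along $e$. This explains the square-root scale of the posterior. It also explains why the triangle inequality suffices for the tails: a bound of order $t^{-\kappa}$ on the noise becomes a bound of order $\|x\|^{-2\kappa}$ in the local parameter, which is integrable at infinity exactly when $\kappa>k/2$. The two regimes differ only in whether the noise is still visible after rescaling.

Like the theorem of FRR, our result does not cover $v_n\Delta_n\to-\infty$. Acceptance is then a rare event even at $\theta^*$, and FRR give an example in which the posterior does not concentrate there.

\begin{thebibliography}{99}

\bibitem[Bernton et~al.(2019)]{bernton}
Bernton, E., Jacob, P.~E., Gerber, M. and Robert, C.~P. (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81:235--269.

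\bibitem[Frazier(2020)]{frazierMD}
Frazier, D.~T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.

\bibitem[Frazier et~al.(2018)]{FMRR}
Frazier, D.~T., Martin, G.~M., Robert, C.~P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105:593--607.

\bibitem[Frazier, Robert and Rousseau(2020)]{FRR}
Frazier, D.~T., Robert, C.~P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. \emph{J. R. Stat. Soc. B}, 82:421--444. arXiv:1708.01974.

\bibitem[Ghosh and Ramamoorthi(2003)]{ghosh}
Ghosh, J.~K. and Ramamoorthi, R.~V. (2003). \emph{Bayesian Nonparametrics}. Springer.

\bibitem[Lawless et~al.(2023)]{lawless}
Lawless, C., Robert, C.~P., Rousseau, J. and Ryder, R.~J. (2023). Asymptotics of approximate Bayesian computation when summary statistics converge at heterogeneous rates. arXiv:2311.10080.

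\bibitem[Legramanti et~al.(2022)]{legramanti}
Legramanti, S., Durante, D. and Alquier, P. (2022). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. arXiv:2206.06991.

\bibitem[Li and Fearnhead(2018)]{LF}
Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. \emph{Biometrika}, 105:301--318.

\bibitem[Marin et~al.(2014)]{marin}
Marin, J.-M., Pillai, N.~S., Robert, C.~P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. \emph{J. R. Stat. Soc. B}, 76:833--859.

\bibitem[Miller(2021)]{miller}
Miller, J.~W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.}, 22. arXiv:1907.09611.

\bibitem[Ridgway(2017)]{ridgway}
Ridgway, J. (2017). Probably approximate Bayesian computation: nonasymptotic convergence of ABC under misspecification. arXiv:1707.05987.

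\bibitem[Sisson et~al.(2018)]{sisson}
Sisson, S.~A., Fan, Y. and Beaumont, M., editors (2018). \emph{Handbook of Approximate Bayesian Computation}. CRC Press.

\bibitem[Wang et~al.(2021)]{wang}
Wang, Y., Kaji, T. and Ro\v{c}kov\'a, V. (2021). Approximate Bayesian computation via classification. arXiv:2111.11507.

\end{thebibliography}

\appendix

\section{Proofs of the Results}

\subsection*{Proof of Theorem \ref{th:conc}}

Work on the event $\zeta_n\le v_{0,n}^{-1}$, with $n$ large. Note that $w_n\to0$, and that $t_n\to0$ forces $w_n>0$. By the triangle inequality, a draw with $g(\theta)\le w_n$ and $d(\eta(\z),b(\theta))\le M/v_n$ is accepted. So [A1] and [A2], the latter with $M^\kappa$ in place of $M$ in case (i), give
\[
\alpha_n\ge\int_{S_{w_n}}\{1-R_n(\theta,M/v_n)\}\,d\Pi(\theta)\gtrsim w_n^D .
\]
Next, $\Delta_n+\zeta_n\le2\Delta_n<\delta_n/2$, so \eqref{eq:tri} applies with $t=t_n/2$ on $\{g\ge\delta_n\}$. The posterior mass of this set is therefore $\lesssim w_n^{-D}\bar R_n(t_n/2)$. By [A1], this is $\lesssim M_n^{-\kappa}$ in case (i) and $\lesssim w_n^{m(M_n/2)^\tau-D}$ in case (ii). Both bounds tend to zero.\qed

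\subsection*{Proof of Theorem \ref{th:shape}}

The measures being compared depend on the data only through $Y_n$. It suffices to prove convergence when $Y_n$ is an arbitrary bounded deterministic sequence. Indeed, this is equivalent to convergence uniformly over values of $Y_n$ in any fixed ball, and [B4] then gives convergence in probability.

Put $(r_n,\gamma)=(v_n^{-1/2},c)$ in case (i) and $(r_n,\gamma)=(u_n,1/2)$ in case (ii). In both cases $r_n\to0$, $v_nr_n^2\ge1$ for large $n$, and $\epsilon_n^2-(\epsilon^*)^2=r_n^2\{2\gamma+o(1)\}$. Taylor's formula at the interior minimum gives $\|b(\theta^*+h)-b_0\|^2-(\epsilon^*)^2=h\T H^*h/2+o(\|h\|^2)$. Factoring these two differences of squares, we get
\begin{equation}\label{eq:taylor}
\epsilon^*\Delta_n=r_n^2\{\gamma+o(1)\},\qquad
\epsilon^*g(\theta^*+h)=h\T H^*h/4+o(\|h\|^2).
\end{equation}
The posterior density of $x=(\theta-\theta^*)/r_n$ is proportional to
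\[
f_n(x)=\frac{\pi(\theta_n)}{\pi(\theta^*)}\,L_n(\theta_n),\qquad\theta_n=\theta^*+r_nx,
\]
with $f_n(x)=0$ if $\theta_n\notin\Theta$. Let $\ell_n(x)$ be the function \eqref{eq:limit} in case (i) and the indicator of $\{x\T H^*x\le2\}$ in case (ii). We will show that
\begin{equation}\label{eq:L1}
\int_{\R^k}|f_n-\ell_n|\,dx\to0 .
\end{equation}
This proves the theorem, since $\int\ell_n$ is bounded away from zero for bounded $Y_n$, and
\[
\int\Big|\frac{f_n}{\int f_n}-\frac{\ell_n}{\int\ell_n}\Big|\le\frac{2\int|f_n-\ell_n|}{\int\ell_n}.
\]

\medskip
\noindent\emph{Pointwise limit.} Fix $x$ and let $\z\sim P_{\theta_n}$. By [B2], $W_n=O_P(1)$. The vectors $p=\eta(\z)-\eta(\y)$ and $q=b(\theta_n)-b_0$ satisfy $p-q=(W_n-Y_n)/v_n$, so both tend to $\epsilon^*e\neq0$ in probability. Hence
\[
v_n(\|p\|-\|q\|)=\Big\langle W_n-Y_n,\frac{p+q}{\|p\|+\|q\|}\Big\rangle=\langle W_n-Y_n,e\rangle+o_P(1).
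\]
The draw is accepted exactly when $\|p\|-\|q\|\le\Delta_n-g(\theta_n)$. By \eqref{eq:taylor},
\[
L_n(\theta_n)=P_{\theta_n}\Big[\epsilon^*\langle W_n-Y_n,e\rangle+o_P(1)\le v_nr_n^2\big\{\gamma-x\T H^*x/4+o(1)\big\}\Big].
\]
In case (i), $v_nr_n^2=1$. Then [B5] and Slutsky's lemma give $L_n(\theta_n)-\ell_n(x)\to0$, because distribution functions converge uniformly when the limit is continuous. In case (ii), the left side of the inequality is $O_P(1)$, while the right side tends to $+\infty$ if $x\T H^*x<2$ and to $-\infty$ if $x\T H^*x>2$. With [B3], we conclude in both cases that $f_n-\ell_n\to0$ almost everywhere.

\medskip
\noindent\emph{Domination.} By \eqref{eq:taylor} and $\zeta_n=\|Y_n\|/v_n$, there is $K>0$ with $\Delta_n+\zeta_n\le Kr_n^2$ for large $n$. By \eqref{eq:taylor} and [B3], we can choose $a,\delta>0$ with $\max(\delta,a\delta^2)\le\delta_1$ such that
\[
g(\theta^*+h)\ge2a\|h\|^2\quad\text{and}\quad\pi(\theta^*+h)\le2\pi(\theta^*)\qquad\text{for }\|h\|\le\delta .
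\]
Let $B_n=\{x:r_n\|x\|\le\delta\}$. If $x\in B_n$ and $a\|x\|^2>K$, then \eqref{eq:tri} applies with $t=ar_n^2\|x\|^2$, and [B2] gives
\[
L_n(\theta_n)\le C(av_nr_n^2\|x\|^2)^{-\kappa}\le C(a\|x\|^2)^{-\kappa}.
\]
Since also $L_n\le1$, the function $f_n\mathbf 1_{B_n}$ is bounded by a fixed multiple of $\min(1,\|x\|^{-2\kappa})$. So is $\ell_n$, as $Y_n$ is bounded. This bound is integrable because $2\kappa>k$, and every $x$ lies in $B_n$ for large $n$. Dominated convergence yields $\int|f_n\mathbf 1_{B_n}-\ell_n|\to0$.

Finally, [B1] provides a fixed $t>0$ such that $g(\theta_n)\ge2t$ whenever $x\notin B_n$. Once $Kr_n^2<t$, \eqref{eq:tri} and [B2] give
\[
\int_{B_n^c}f_n\,dx\le\frac{\bar R_n(t)}{\pi(\theta^*)\,r_n^k}=o\big((v_nr_n^2)^{-k/2}\big)=o(1).
\]
This proves \eqref{eq:L1}.\qed

\subsection*{Proof of Proposition \ref{prop}}

Here $Y_n=0$. Whenever Theorem \ref{th:shape}(i) applies, \eqref{eq:L1} gives
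\begin{equation}\label{eq:alpha}
\alpha_n=\pi(\theta^*)\,v_n^{-k/2}\int f_n=O(v_n^{-k/2}).
\end{equation}

(a) The stated tail bound follows from $R_n(\theta,t)\le v_n^{-k/2}+P[\|G\|>v_nt]$ and Markov's inequality. The change adds at most $v_n^{-k/2}$ to $L_n$, so $\alpha_n=O(v_n^{-k/2})$ still holds by \eqref{eq:alpha}. But now $L_n\ge v_n^{-k/2}$ everywhere. The posterior thus dominates a fixed positive multiple of the prior, and does not concentrate.

(b) We have $g(\theta)=\theta^2/(1+\theta^6)\le1/v_n$ for $|\theta|\ge v_n^{1/4}$. For such $\theta$, the triangle inequality gives $L_n(\theta)\ge P[\|G\|\le1]$. Hence $\alpha_n\gtrsim\Pi[|\theta|\ge v_n^{1/4}]\gtrsim v_n^{-1/4}$. On the other hand, \eqref{eq:alpha} applies to the model restricted to $[-1,1]$, and gives $\int_{-1}^1L_n\,d\Pi=O(v_n^{-1/2})$. So the posterior mass of $[-1,1]$ tends to zero.

(c) Since $e=(0,1)\T$, we have $\langle AW_n,e\rangle=Z_2$ and $\langle W_n,e\rangle=Z_1+Z_2$. The latter has distribution function $F(t)=\{\Phi(t-1)+\Phi(t+1)\}/2$. By Remark \ref{rem:F}, the limiting density is proportional to $F(2-x^2/2)$. Suppose that it were also proportional to $\Phi(\beta_0-\beta_1x^2)$ with $\beta_1>0$. Then $F$ would be a multiple of a normal distribution function on $(-\infty,2]$, and hence on $\R$ by analyticity. This would make $Z_1+Z_2$ normal, which is impossible because its characteristic function $e^{-t^2/2}\cos t$ has zeros.\qed

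\section{Comparison with the Conditions of FRR}

We recall the hypotheses of Theorem 2 of FRR, under their labels and read as in Remark \ref{rem:conditions}, and deduce [B1]--[B5]. FRR standardise the summaries with positive-definite matrices $\Sigma_n(\theta)$, setting
\[
Z_n=\Sigma_n(\theta)\{\eta(\z)-b(\theta)\},\qquad Z_n^0=\Sigma_n(\theta^*)\{\eta(\y)-b_0\}.
\]
Their [A5] asks that $\Sigma_n(\cdot)/v_n$ be equicontinuous at $\theta^*$ and converge near $\theta^*$ to a positive-definite limit. Write $A$ for the limit at $\theta^*$. Along any $\theta_n\to\theta^*$ we then have
\begin{equation}\label{eq:dict}
W_n=\{A^{-1}+o(1)\}Z_n,\qquad Y_n=\{A^{-1}+o(1)\}Z_n^0 .
\end{equation}

\emph{Conditions [B1] and [B3].} Their [A6] is [B3], and it places $\theta^*$ in the interior of the support of the prior. Their [A0$'$] makes $\theta^*$ the (well-separated) minimiser, with $\epsilon^*>0$. Their [A3] makes $b$ twice continuously differentiable at $\theta^*$, with $H^*$ positive definite. This gives [B1].

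\emph{Condition [B2].} Their [A1$'$] consists of [A1] and the bound
\[
P_\theta\big[\|\Sigma_n(\theta^*)\{\eta(\z)-b(\theta)\}\|>u\big]\le c_0u^{-\kappa}\qquad(\|\theta-\theta^*\|\le\delta,\ 0<u\le\delta v_n),
\]
with $\kappa\ge k$. For some $\lambda>0$ and large $n$, we have $\|\Sigma_n(\theta^*)w\|\ge\lambda v_n\|w\|$ for all $w$. Taking $u=\lambda v_nt$ gives the first part of [B2]. Since $\bar R_n$ is non-increasing, [A1] shows that $\bar R_n(t)$ is $O(v_n^{-\kappa})$ in case (i), and smaller than every power of $1/v_n$ in case (ii). This gives the second part. FRR use the same exponent in [A1](i) and [A1$'$], but the conclusion holds even if the two differ: $\Pi[g\le\delta]\lesssim\delta^{k/2}$ by [B1] and [B3], so their [A2] forces $\kappa>D\ge k/2$ in [A1](i).

\emph{Condition [B4].} Their [A7] says that $Z_n^0=O_{P_0}(1)$, and \eqref{eq:dict} turns this into [B4].

\emph{Condition [B5].} Their [A4] asks that the distribution function of the projection of $Z_n$ on a unit vector converge to $\Phi$, uniformly near $\theta^*$. The vector is printed as $e$, and their proof applies the assumption to $A^{-1}e/\|A^{-1}e\|$.\footnote{If $A$ is not self-adjoint for $\langle\cdot,\cdot\rangle$, read $A^{-1}e$ as the adjoint of $A^{-1}$ applied to $e$.} By [B2] and \eqref{eq:dict}, $Z_n=O_P(1)$ and $\langle W_n,e\rangle=\langle Z_n,A^{-1}e\rangle+o_P(1)$. So [B5] holds with $\sigma=\|A^{-1}e\|$.

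Lastly, for bounded $Y_n$, replacing $\langle Y_n,e\rangle$ by $\langle Z_n^0,A^{-1}e\rangle$ changes the argument of $\Phi$ in \eqref{eq:limit} by $o(1)$, which does not affect the proof. In the notation of FRR, the density in Theorem \ref{th:shape}(i) can therefore be taken proportional to
\[
\Phi\left(\frac{c+\langle Z_n^0,A^{-1}e\rangle\,\epsilon^*}{\|A^{-1}e\|\,\epsilon^*}-\frac{x\T H^*x}{4\|A^{-1}e\|\,\epsilon^*}\right).
\]
This is their formula, with the corrections listed in Remark \ref{rem:misprints}.

\end{document}
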